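# Learning Finite Population LQ Social Control from One Sample Path: Exact Recovery under a Noise Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon, finite-population linear quadratic social control with indefinite weights, unknown system matrices and $p$ channels of multiplicative noise. For one Gaussian channel, Guo, Wang and Wang proved that a model-free policy iteration converges when it is supplied with exact moments and stabilizing initial gains. We replace both by one exactly observed path of one agent.

We assume a rank condition on the noise matrices ($\operatorname{rank}[C\ D]\ge2$ when $p=1$) and an excitation condition implied by controllability. Finitely many steps then determine, almost surely and without error, the affine space containing the random coefficient matrices. For a controllable system with $n$ states and $m$ inputs, $O(p^4(n+m))$ steps suffice. With a path of polynomial length for fixed $p$, recovery needs only linear algebra.

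Under stabilizability and a strict matrix inequality, the learned gains converge almost surely to the Riccati gains. For controllable systems with Gaussian noise and large enough path length $T$, the normalized excess cost over the best symmetric decentralized strategy is $O(\kappa^4(p+\log(1/\delta))/T)$ with probability $1-\delta$, where $\kappa$ is an operator-norm condition number. For one Gaussian channel and a class of well-conditioned controllable systems, the sample complexity is $\Theta(n+m+\varepsilon^{-1}\log(1/\delta))$. An example shows that the rank condition cannot be omitted.

## 1 Introduction

In decentralized social control, agents minimize the sum of their costs while each acts on its own state. When the dynamics are unknown, the gains must be learned. This paper asks how many observations that takes.

### 1.1 Mean field game and control

Huang, Caines and Malhamé [2] constructed decentralized strategies that approach the social optimum as the population grows. Liang, Wang and Zhang [3] treated finite populations with indefinite weights and described the strategies by two Riccati equations. Ni, Li and Zhang [4] related infinite-horizon equations of this type to linear matrix inequalities (LMIs).

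### 1.2 Reinforcement learning

The closest work is that of Guo, Wang and Wang [1]. Their Theorems 5–8 show that policy iteration solves the two algebraic Riccati equations (AREs) without the system matrices. The iteration starts from stabilizing gains, and its data matrices consist of exact expectations. Their robustness theorems allow small errors but do not relate them to a sample size. Cao, Wang and Cao [5] construct initial stabilizers for indefinite stochastic problems by spectrum assignment.

Statistical guarantees have mainly come from least squares. Xing et al. [6] and Coppens and Patrinos [7] use independent trajectories, and [7] obtains excess cost $O(1/T)$ for definite weights. For one trajectory, Di and Lamperski [8] give confidence bounds on moments, and Liu and Wang [9] prove asymptotic normality in continuous time. Coppens and Patrinos [10] also analyze the easier setting in which the matrices are known and the noise itself is sampled.

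### 1.3 Contribution

The guarantee in [1] presupposes infinitely many samples, and the methods in [6–9] leave a sampling error in every estimated entry. We show that, with few noise channels, sampling error can be confined to the mean and covariance of the noise.

(1) **Exact recovery.** Under Assumptions 1 and 2, one finite path determines the affine space of coefficient matrices (Theorems 1 and 2). No state is reset or chosen. The system may be unstable, and the probing signal may be arbitrarily small.

(2) **Learning the gains.** Under the additional Assumption 3, we obtain the limits of [1, Theorems 7–8] from that path, with no moments and no initial stabilizer supplied. We also give a finite-sample cost bound with no explicit dependence on $n$, $m$ or $N$ (Theorem 3). The bound includes the error in predicting the mean field. In the model of [1], the added condition on the system is $\operatorname{rank}[C\ D]\ge2$.

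(3) **Sharpness.** For one Gaussian channel, the sample size is optimal up to an absolute factor on a well-conditioned class (Theorem 4). Without the rank condition, even an infinite path may not determine the gain (Section 5.2).

Several tools have earlier sources. Eliminating a hidden variable through a polynomial constraint is the idea behind algebraic identification of switched systems [11]. Lemma 1 is a version of a known reflexivity criterion for operator spaces [12]. Sontag [13] bounds the number of independent experiments by counting dimensions, and Lemma 4 makes such a count work for consecutive states. Lemma 5 is the usual Newton argument [14, 1]. The quadratic effect of model error on cost appears in [15, 10].

### 1.4 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|x|_X^2=x^\top Xx$. A *form* is a homogeneous polynomial, and $\wedge$ is the exterior product. Throughout, $m,p\ge1$ and
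$$d=n+m,\qquad q=p+1,\qquad L=\binom{d+p}{q}.$$
The vector $\phi(z)\in\mathbb R^L$ lists the monomials of degree $q$ in $z\in\mathbb R^d$.

## 2 Problem Formulation

Agent $j\in\{1,\dots,N\}$ has state $x^j_k\in\mathbb R^n$, input $u^j_k\in\mathbb R^m$ and dynamics
$$x^j_{k+1}=Ax^j_k+Bu^j_k+\sum_{i=1}^p(C_ix^j_k+D_iu^j_k)w^j_{k,i}.\tag{1}$$
The vectors $w^j_k\in\mathbb R^p$ are i.i.d., with a density, mean zero and covariance $I$. The model of [1] is the Gaussian case with $p=1$, with the standard deviation absorbed into $C=C_1$ and $D=D_1$.

The initial states are i.i.d., square integrable and independent of the noise. Their mean $\bar x_0$ is known. With $x_k^{(N)}=N^{-1}\sum_jx_k^j$, the social cost is
$$J_{\rm soc}=\sum_{j=1}^N\sum_{k\ge0}\mathbb E\big(|x_k^j-\Gamma x_k^{(N)}|_Q^2+|u_k^j|_R^2\big),$$
where $Q$ and $R$ are symmetric and may be indefinite.

A strategy is *admissible* if all agents apply the same rule to their own histories and $\sum_k\mathbb E|z_k^j|^2<\infty$, where $z=(x,u)$. Optimality refers to this symmetric class. By Lemma 6, its optimum is the Riccati strategy sought in [1].

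Dropping the agent index, put $F=[A\ B]$, $G_i=[C_i\ D_i]$ and
$$M(w)=F+\sum_iw_iG_i,\qquad \mathcal G=\operatorname{span}\{G_i\},\qquad\mathcal A=F+\mathcal G.$$
Then $x_{k+1}=M_kz_k$ with $M_k=M(w_k)\in\mathcal A$.

The learner knows $N,Q,R,\Gamma,p$. It runs one agent for $T$ steps from a fixed state $x_0$ and observes the states and inputs exactly. We require that $u_k$ have a conditional density given the past, and that $w_k$ be independent of the past and of $u_k$. Any feedback plus independent Gaussian probing qualifies.

The inputs and noises then have a joint density, and every $z_k$ is a polynomial in them. We repeatedly use the following consequence.

**(P)** *A polynomial in the inputs and noises that is nonzero somewhere is nonzero almost surely.*

**Problem 1.** Determine $\mathcal A$ and the realized matrices $M_k$ from the observed path.

**Problem 2.** From the same path, find an admissible strategy whose social cost, under fresh noise, is nearly optimal.

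## 3 Main results for Problem 1

**Assumption 1.** There are $z,z'$ such that the $2p$ vectors $G_iz,\ G_iz'$ are linearly independent.

For $p=1$ this says $\operatorname{rank}[C\ D]\ge2$. In general it requires $n\ge2p$, and it then holds for generic $G_i$.

A *noise-free path* is a state-input sequence $(\zeta_k)$ of (1) with $w\equiv0$.

**Assumption 2.** For some noise-free path from $x_0$, the vectors $\phi(\zeta_k)$ span $\mathbb R^L$.

For $p=1$ this is the rank condition [1, Assumption 6], read along one mean trajectory. Here the input that achieves it need not be known or applied.

### 3.1 Recovery by linear equations

**Lemma 1.** Under Assumption 1, if a matrix $H$ satisfies $Hz\in\mathcal Gz$ for almost every $z$, then $H\in\mathcal G$.

*Proof.* For almost every $z$ there is a unique $c(z)\in\mathbb R^p$ with $Hz=\sum_ic_i(z)G_iz$. For almost every pair $(z,z')$, the vectors $G_iz,G_iz'$ are independent. Comparing coefficients in $H(z+z')=Hz+Hz'$ gives $c(z)=c(z+z')=c(z')$. Hence $c$ is constant almost everywhere. ∎

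**Lemma 2.**

(i) If $(A,B)$ is controllable, there is an invertible $V$ such that $V(\xi_k,\dots,\xi_{k+d-1})^\top$ is a noise-free path for every real sequence $\xi$.

(ii) Suppose that $(A,B)$ is controllable or that Assumption 2 holds. Then some noise-free path from $x_0$ has the property that any $L$ consecutive vectors $\phi(\zeta_k)$ with $k\ge n$ form a basis. In particular, controllability implies Assumption 2.

*Proof.* Let $\mathcal R$ be the controllable subspace. Let $\tilde A$ be the map induced by $A$ on $\mathbb R^n/\mathcal R$, and let $\tilde x_0$ be the class of $x_0$. In the controllable case this quotient is absent.

Under Assumption 2, $\tilde A$ is invertible. Otherwise some $c\ne0$ has $c^\top F=0$, so $c^\top x_k=0$ for $k\ge1$ on the path of Assumption 2. Choose $v\ne0$ orthogonal to its first point $\zeta_0$. The nonzero form $(c^\top x)^p\,v^\top z$ then vanishes on the whole path, a contradiction.

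Regard $\zeta_k$ as a state and $u_{k+1}$ as an input. The controllable subspace of this system is $\mathcal R\times\mathbb R^m$, of dimension $d'$ say. Heymann's lemma [16] states that feedback makes a controllable pair controllable from any one nonzero input direction. Further feedback and a change of basis therefore turn the controllable part into a shift register. The shift is nilpotent and $\tilde A$ is invertible, so a Sylvester equation decouples the two parts. Thus, for some invertible $V$ and every $\xi$,
$$\zeta_k=V(\tilde A^k\tilde x_0,\xi_k,\dots,\xi_{k+d'-1})\tag{2}$$
is a noise-free path. This proves (i). Its state at time $n$ lies in $A^nx_0+\mathcal R$, so the path can be joined from $x_0$ at that time.

Take $\xi_k=\sum_{i=1}^{d'}\lambda_i^k$ with distinct $\lambda_i>0$. Then (2) is an invertible linear image of $(\tilde A^k\tilde x_0,\lambda_1^k,\dots,\lambda_{d'}^k)$. Along it, a form of degree $q$ equals
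$$\sum_{|\alpha|\le q}(\lambda^\alpha)^k\,h_\alpha(\tilde A^k\tilde x_0),$$
where $\alpha$ is a multi-index and $h_\alpha$ is a form of degree $q-|\alpha|$. Each term is an exponential polynomial in $k$. Its bases are $\lambda^\alpha$ times products of eigenvalues of $\tilde A$. These eigenvalues are nonzero, so for generic $\lambda$ different terms share no base.

If the sum vanishes for all $k$, each $h_\alpha$ therefore vanishes on the orbit of $\tilde x_0$, and hence on every noise-free path from $x_0$. Multiplying it by a monomial of degree $|\alpha|$ and using Assumption 2 gives $h_\alpha=0$. In the controllable case the $h_\alpha$ are constants, and this conclusion is immediate.

So the vectors $\phi(\zeta_k)$ span $\mathbb R^L$. They are an orbit of an invertible linear map. By the Cayley–Hamilton theorem, any $L$ consecutive ones span. ∎

Call step $k$ *informative* if $G_1z_k,\dots,G_pz_k$ are independent. At such a step, $M_k$ is the only $M\in\mathcal A$ with $Mz_k=x_{k+1}$. Thus $\mathcal A$ determines both the set $\mathbb I$ of informative steps $k<T$ and the matrices $M_k$ for $k\in\mathbb I$. Put $\tau=|\mathbb I|$.

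**Lemma 3.** Under Assumptions 1 and 2, $\mathbb I$ almost surely equals a deterministic set, and $\tau\ge\lfloor (T-n)/L\rfloor$. If $(A,B)$ is controllable, then $\tau\ge T-n$.

*Proof.* By (P), step $k$ is almost surely informative if some choice of inputs and noises makes it so. Otherwise it is never informative. Some $p\times p$ minor of $[G_1z,\dots,G_pz]$ is a nonzero form. Apply Lemma 2(ii) to its product with a coordinate to get the first bound. Under controllability, $z_k$ can take any value for $k\ge n$, which gives the second. ∎

We now eliminate the noise from the data. Seek a form $\Omega$ of degree $p$ with values in $\Lambda^p\mathbb R^n$, and a form $\Theta$ of degree $q$ with values in $\Lambda^q\mathbb R^n$, such that
$$x_{k+1}\wedge\Omega(z_k)=\Theta(z_k),\qquad 0\le k<T.\tag{3}$$
These equations are linear in the coefficients of $\Omega$ and $\Theta$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $T\ge T_0:=n+qL$. Almost surely, (3) has a nonzero solution, and every nonzero solution satisfies
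$$\mathcal A=\{M:\ Mz\wedge\Omega(z)=\Theta(z)\ \text{for all }z\}.\tag{4}$$
For fixed $p$, the space $\mathcal A$ and the matrices $M_k$, $k\in\mathbb I$, are thus computed exactly in polynomially many arithmetic operations. For $p=1$, $T_0=n+d(d+1)$.

*Proof.* Consider the square matrix with rows $(1,w_k^\top)\otimes\phi(z_k)^\top$ for $n\le k<T_0$. Split these times into windows $0,\dots,p$ of length $L$, and use the input of Lemma 2(ii). Set the noise to zero until window $0$ ends, and to $se_i$ in window $i\ge1$.

The matrix is then block triangular, with determinant $s^{pL}\prod_i\det\Phi_i(s)$, where $\Phi_i$ collects the rows $\phi(z_k)^\top$ of window $i$. Every $\Phi_i(0)$ is nonsingular, so the determinant is nonzero for small $s\ne0$. By (P), it is almost surely nonzero on the observed path.

One nonzero solution of (3) is $\Omega=G_1z\wedge\dots\wedge G_pz$ with $\Theta=Fz\wedge\Omega$. Take any nonzero solution. Each component of $M(w)z\wedge\Omega(z)-\Theta(z)$ is a form of degree $q$ in $z$, is affine in $w$, and vanishes on the data. By the nonsingularity just proved, it vanishes identically:
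$$Fz\wedge\Omega(z)=\Theta(z),\qquad G_iz\wedge\Omega(z)=0.$$
Hence $\Omega\ne0$, and $\mathcal A$ is contained in the right side of (4).

When $\Omega(z)\ne0$, the space $\{y:y\wedge\Omega(z)=0\}$ has dimension at most $p$. It therefore equals $\mathcal Gz$ for almost every $z$. Any $M$ in the right side of (4) thus has $(M-F)z\in\mathcal Gz$ almost everywhere. Lemma 1 gives $M\in\mathcal A$. ∎

### 3.2 Recovery from a path of linear length

Theorem 1 rules out all forms of degree $q$. For uniqueness it is enough to rule out determinants. Let $\mathcal D$ be the Zariski closure, over $\mathbb C$, of the determinants of $q\times q$ matrices of linear forms in $z$. This cone has dimension at most $q^2d$ and is invariant under invertible linear changes of $z$.

We use two standard facts [17, Chapters 8–9]. A homogeneous ideal and its initial ideal define sets of the same dimension. The projection of a Zariski closed subset of $\mathbb P^a\times\mathbb C^b$ to $\mathbb C^b$ is closed.

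**Lemma 4.** Let $l=q^3d$. There is a real sequence $\xi$ such that no nonzero $h\in\mathcal D$ vanishes at all the windows $(\xi_k,\dots,\xi_{k+d-1})$, $0\le k<l$.

*Proof.* Fix $h\ne0$ and put $b=l+d-1$. Let $Z(h)\subset\mathbb C^b$ be the common zero set of the $l$ shifts of $h$. In the lexicographic order, their leading monomials are shifts of one monomial. Its set $S$ of variable indices has at most $q$ elements.

The common zero set of these monomials is a union of coordinate subspaces. Each is defined by a set of variables meeting every translate $S+k$, $0\le k<l$. One variable meets at most $q$ translates, so each subspace has codimension at least $l/q=q^2d$. The initial ideal contains these monomials. Hence $\dim Z(h)\le b-q^2d$.

Since $\dim\mathbb P\mathcal D\le q^2d-1$, the set of pairs $([h],\xi)$ with $\xi\in Z(h)$ has dimension at most $b-1$. Its projection is a proper algebraic subset of $\mathbb C^b$, and so omits a real point. ∎

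**Theorem 2.** Let Assumption 1 hold, let $(A,B)$ be controllable, and let $T\ge T_1:=q(n+q^3d)$. Almost surely, $\mathcal A$ is the only affine space $\mathcal A'$ of matrices with
$$\dim\mathcal A'\le p,\qquad x_{k+1}\in\mathcal A'z_k\quad(0\le k<T).$$
For $p=1$, $T_1=2n+16d$.

*Proof.* Choose affinely independent $w^{(0)},\dots,w^{(p)}$ so small that each system $x^+=M(w^{(i)})z$ is controllable. Let $\mathcal V$ be the closed cone of polynomials $h(z,w)$, affine in $w$, with $h(\cdot,w^{(i)})\in\mathcal D$ for all $i$.

Construct a path with $q$ phases. In phase $i$, hold the noise at $w^{(i)}$ and apply Lemma 2(i) to that system, with $\xi$ from Lemma 4. Spend $n$ steps reaching the resulting path, and follow it for $l$ steps. If $h\in\mathcal V$ vanishes throughout, then $h(\cdot,w^{(i)})=0$ for all $i$. Affine independence gives $h=0$.

Consider the complex input-noise sequences of length $T_1$ on whose path some nonzero $h\in\mathcal V$ vanishes. They form a Zariski closed set, because $\mathbb P\mathcal V$ is projective. We have exhibited a sequence outside this set. By (P), almost surely no nonzero $h\in\mathcal V$ vanishes on the observed path.

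On this event, let $\mathcal A'=F'+\operatorname{span}\{G'_1,\dots,G'_p\}$ fit the data. Put $r=\max_z\operatorname{rank}[G_1'z,\dots,G_p'z]$. Take any minor of order $r+1$ of
$$[(M(w)-F')z,\ G'_1z,\dots,G'_pz]$$
and multiply it by a monomial in $z$ of degree $p-r$. The result lies in $\mathcal V$ and vanishes on the data. Hence the minor vanishes identically.

It follows that $\mathcal Az\subseteq\mathcal A'z$ for almost every $z$. Since $\dim\mathcal Az=p$ almost everywhere, we get $r=p$ and equality of these sets. Lemma 1 now gives $\mathcal A'\subseteq\mathcal A$. Both spaces have dimension $p$, so they coincide. ∎

**Remark 1.** Theorem 2 defines an estimator through a system of polynomial equations. We claim polynomial running time only for $T\ge T_0$ and fixed $p$.

## 4 Main results for Problem 2

Put $Q_\Gamma=\Gamma^\top Q\Gamma-Q\Gamma-\Gamma^\top Q$ and $\mathcal N(X)=\sum_iG_i^\top XG_i$. For symmetric $\mathbf X=\operatorname{diag}(X_1,X_2)$, define
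$$\begin{aligned}
\mathbf Q&=\operatorname{diag}(Q+Q_\Gamma/N,\ R,\ Q+Q_\Gamma,\ R),\\
\mathcal E(\mathbf X)&=\operatorname{diag}\big(F^\top X_1F+\mathcal N(X_1),\ F^\top X_2F+\mathcal N(X_1)\big),\\
\mathcal H(\mathbf X)&=\mathbf Q+\mathcal E(\mathbf X)-\operatorname{diag}(X_1,0_m,X_2,0_m).
\end{aligned}$$
The two $d\times d$ blocks of $\mathcal H$ are $\mathcal H_1$ and $\mathcal H_2$. Subscripts $x,u$ select state and input rows and columns in each block.

For $\mathbf K=\operatorname{diag}(K_1,K_2)$, put $J_i=\begin{bmatrix}I\\K_i\end{bmatrix}$, $\mathbf J=\operatorname{diag}(J_1,J_2)$ and $\langle H\rangle_{\mathbf K}=\mathbf J^\top H\mathbf J$. The Lyapunov operator $\mathcal L_{\mathbf K}\mathbf X=\langle\mathcal E(\mathbf X)\rangle_{\mathbf K}$ satisfies
$$(I-\mathcal L_{\mathbf K})(\mathbf X-\mathbf X')=\langle\mathcal H(\mathbf X')-\mathcal H(\mathbf X)\rangle_{\mathbf K}.\tag{5}$$

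We call $\mathbf K$ a *stabilizer* if $\mathcal L_{\mathbf K}$ has spectral radius below one. This means that $K_1$ is mean-square stabilizing and $A+BK_2$ is Schur stable. It holds if $\mathbf X\succ0$ and $(I-\mathcal L_{\mathbf K})\mathbf X\succ0$ for some $\mathbf X$. For a stabilizer, $(I-\mathcal L_{\mathbf K})^{-1}=\sum_t\mathcal L_{\mathbf K}^t$ preserves the semidefinite order.

**Assumption 3.** A stabilizer exists, and $\mathcal H(\mathbf P^\circ)\succeq\eta I$ for some $\mathbf P^\circ$ and $\eta>0$.

The learner knows none of these objects. This is [1, Assumption 4], with the weight $Q+Q_\Gamma$ of the equation for $S$ in the second block. The printed assumption has $\frac{N-1}{N}Q_\Gamma$ there, which we read as a misprint.

### 4.1 Model-based policy iteration

Both gains are updated together:
$$\langle\mathcal H(\mathbf P^i)\rangle_{\mathbf K^i}=0,\qquad\mathbf K^{i+1}=-\mathcal H_{uu}(\mathbf P^i)^{-1}\mathcal H_{ux}(\mathbf P^i).\tag{6}$$

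**Lemma 5.** Let Assumption 3 hold, and start (6) from any stabilizer. Then all $\mathbf K^i$ are stabilizers, $\mathbf P^i\downarrow\mathbf P$, and $\mathbf K^i\to\mathbf K^*$. The limits do not depend on the start, $\mathbf K^*$ is a stabilizer, and
$$\mathbf P-\mathbf P^\circ\succeq\eta I,\quad\boldsymbol\Upsilon:=\mathcal H_{uu}(\mathbf P)\succeq\eta I,\quad\mathcal H_i(\mathbf P)=[-K_i^*\ \ I]^\top\Upsilon_i[-K_i^*\ \ I].\tag{7}$$

*Proof.* If $\mathbf K^i$ is a stabilizer, (5) gives $\mathbf P^i-\mathbf P^\circ\succeq\eta I$. Hence $\mathcal H_{uu}(\mathbf P^i)\succeq\mathcal H_{uu}(\mathbf P^\circ)\succeq\eta I$. Completing the square gives $\langle\mathcal H(\mathbf P^i)\rangle_{\mathbf K^{i+1}}\preceq0$. By (5),
$$(I-\mathcal L_{\mathbf K^{i+1}})(\mathbf P^i-\mathbf P^\circ)\succeq\eta I,\qquad(I-\mathcal L_{\mathbf K^{i+1}})(\mathbf P^i-\mathbf P^{i+1})\succeq0.$$
The first inequality shows that $\mathbf K^{i+1}$ is a stabilizer, so $\mathbf P^{i+1}$ is defined. The second gives monotonicity.

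Passing to the limit in (6) and in the first inequality yields (7) and the stability of $\mathbf K^*$. Any other limit $\mathbf P'$ has $\mathcal H(\mathbf P')\succeq0$, so (5) gives $\mathbf P\succeq\mathbf P'$. By symmetry they are equal. ∎

For $p=1$, the last identity in (7) is the pair of AREs of [1]. In the notation used there, $\mathbf P=\operatorname{diag}(P,P+\bar P)$ and $\mathbf K^*=\operatorname{diag}(K,\bar K)$.

Write $\bar z_k=\mathbb Ez_k$ and $\tilde z_k=z_k-\bar z_k$, and likewise for $x_k$. Put $\mathsf V(\mathbf X)=\mathbb E|\tilde x_0|^2_{X_1}+|\bar x_0|_{X_2}^2$.

**Lemma 6.** For every admissible strategy and every $\mathbf X$,
$$\frac{J_{\rm soc}}N=\mathsf V(\mathbf X)+\sum_k\Big(\mathbb E|\tilde z_k|^2_{\mathcal H_1(\mathbf X)}+|\bar z_k|^2_{\mathcal H_2(\mathbf X)}\Big).\tag{8}$$
Under Assumption 3, $u_k=K_1^*\tilde x_k+K_2^*\bar x_k$ is optimal, with cost $\mathsf V(\mathbf P)$ per agent.

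*Proof.* The agents are i.i.d., so $\mathbb E|x_k^{(N)}|^2_{Q_\Gamma}=|\bar x_k|^2_{Q_\Gamma}+N^{-1}\mathbb E|\tilde x_k|^2_{Q_\Gamma}$. This gives (8) for $\mathbf X=0$. Moreover, $\bar x_{k+1}=F\bar z_k$ and $\tilde x_{k+1}=F\tilde z_k+\sum_iw_{k,i}G_iz_k$, so the terms containing $\mathbf X$ telescope. Taking $\mathbf X=\mathbf P$ and using (7) proves optimality. ∎

### 4.2 Gain matrix approximation with unknown dynamics

**Algorithm.**

1. Recover $M_k$ for $k\in\mathbb I$ by Theorem 1 or 2. Set
$$\hat F=\frac1\tau\sum_{k\in\mathbb I}M_k,\qquad\hat{\mathcal N}(X)=\frac1\tau\sum_{k\in\mathbb I}(M_k-\hat F)^\top X(M_k-\hat F).$$
Define $\hat{\mathcal H}$ and $\hat{\mathcal L}$ with these in place of $F$ and $\mathcal N$.

2. Find $Z\succ0$ of size $d$ with $Z_{xx}\succ\tau^{-1}\sum_{k\in\mathbb I}M_kZM_k^\top$. Take $Z_{ux}Z_{xx}^{-1}$ for both blocks of $\mathbf K^0$.

3. Run (6) with $\hat{\mathcal H}$, and call the limits $\hat{\mathbf P}$ and $\hat{\mathbf K}$.

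4. Give every agent the strategy
$$u_k^j=\hat K_1(x^j_k-\hat x_k)+\hat K_2\hat x_k,\qquad\hat x_{k+1}=\hat F\hat J_2\hat x_k,\quad\hat x_0=\bar x_0.\tag{9}$$

Let $G$ be the vertical stack of the $G_i$, and put
$$\rho=\max\{1,\|F\|,\|G\|\},\qquad\nu=\|\mathbf P\|+\|\mathbf P^\circ\|+\|\mathbf Q\|,\qquad\kappa=\rho^2\nu/\eta\ge1.$$
The excess cost per agent is $\Delta=J_{\rm soc}/N-\mathsf V(\mathbf P)$. We compare it with $\mathsf V_0=\mathsf V(\mathbf P-\mathbf P^\circ)$. When $\mathbf Q\succ0$ one may take $\mathbf P^\circ=0$, and $\mathsf V_0$ is then the optimal cost per agent.

Finally, let $a$ and $\Sigma$ be the sample mean and covariance of the vectors $w_k$, $k\in\mathbb I$, both with divisor $\tau$. Put $\omega=2|a|+|a|^2+\|\Sigma-I\|$.

**Theorem 3 (main theorem).** Let Assumptions 1 and 3 hold. Suppose either that Assumption 2 holds and $T\ge T_0$, or that $(A,B)$ is controllable and $T\ge T_1$.

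(i) Almost surely on the event $\kappa^2\omega\le1/16$, the algorithm is well defined, $\hat{\mathbf K}$ stabilizes the true system, and (9) is admissible. For all initial distributions simultaneously,
$$\|\hat{\mathbf P}-\mathbf P\|\le2\kappa\nu\omega,\qquad\|\hat{\mathbf K}-\mathbf K^*\|\le10\kappa^{5/2}\omega,\qquad\Delta\le467\,\kappa^4\omega^2\,\mathsf V_0.$$

(ii) As $T\to\infty$, almost surely $\hat{\mathbf P}\to\mathbf P$, $\hat{\mathbf K}\to\mathbf K^*$ and $\Delta\to0$.

(iii) Let the noise be Gaussian, and let $\varepsilon,\delta\in(0,1)$. If
$$\tau\ge4\cdot10^4\,\kappa^4\,\frac{p+\log(3/\delta)}{\varepsilon},$$
then, with probability at least $1-\delta$, the conclusions of (i) hold and $\Delta\le\varepsilon\mathsf V_0$. Recall that $\tau\ge T-n$ in the controllable case.

*Proof.* Put $\theta=\kappa\omega\le1/16$, $\gamma=8\kappa^2\omega\le1/2$ and $\mathbf W=\mathbf P-\mathbf P^\circ$. Then $\eta I\preceq\mathbf W\preceq\nu I$. Exact recovery gives
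$$\hat F=F+\sum_ia_iG_i,\qquad\hat{\mathcal N}(X)=G^\top(\Sigma\otimes X)G.$$
Consequently,
$$\|\hat F-F\|\le\rho\omega/2,\qquad\|\hat{\mathcal H}(\mathbf X)-\mathcal H(\mathbf X)\|\le\rho^2\omega\|\mathbf X\|=\theta\eta\|\mathbf X\|/\nu.\tag{10}$$

*Step 1: the algorithm is well defined.* By (5), (7) and (10),
$$\hat{\mathcal H}(\mathbf P^\circ)\succeq(1-\theta)\eta I,\qquad(I-\hat{\mathcal L}_{\mathbf K^*})\mathbf W\succeq(1-\theta)\eta I.$$
So the empirical model satisfies Assumption 3. In particular, some $Y\succ0$ satisfies $Y\succ\tau^{-1}\sum_{k\in\mathbb I}M_kJ_1^*YJ_1^{*\top}M_k^\top$. The matrix $Z=J_1^*YJ_1^{*\top}+sI$ then solves the LMI for small $s>0$.

Conversely, any solution has $Z\succeq J^0_1Z_{xx}J_1^{0\top}$ by the Schur complement. Hence $K_1^0$ is mean-square stabilizing for the empirical model. This also makes $\hat FJ_1^0$ Schur stable. So $\mathbf K^0$ is a stabilizer of that model, and Lemma 5 applies to it.

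*Step 2: the value matrices.* Let
$$\mathbf X_-=(1-\theta)\mathbf P+\theta\mathbf P^\circ,\qquad\mathbf X_+=(1+2\theta)\mathbf P-2\theta\mathbf P^\circ.$$
Their norms are at most $\nu$ and $2\nu$. Since $\mathcal H$ is affine,
$$\mathcal H(\mathbf X_-)\succeq\theta\eta I,\qquad\langle\mathcal H(\mathbf X_+)\rangle_{\mathbf K^*}\preceq-2\theta\eta\langle I\rangle_{\mathbf K^*}.$$
By (10), $\hat{\mathcal H}(\mathbf X_-)\succeq0$ and $\langle\hat{\mathcal H}(\mathbf X_+)\rangle_{\mathbf K^*}\preceq0$. Also $\hat{\mathcal H}(\hat{\mathbf P})\succeq0$ and $\hat{\mathcal H}(\hat{\mathbf P})\hat{\mathbf J}=0$.

Apply (5) to the empirical model, first with $\hat{\mathbf K}$ and then with $\mathbf K^*$. This gives $\mathbf X_-\preceq\hat{\mathbf P}\preceq\mathbf X_+$, so $\|\hat{\mathbf P}-\mathbf P\|\le2\theta\nu$. The linear part of $\mathcal H$ has norm at most $3\rho^2$. Therefore
$$\|\hat{\mathcal H}(\hat{\mathbf P})-\mathcal H(\mathbf P)\|\le2\theta\eta+6\rho^2\theta\nu\le\gamma\eta.$$

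*Step 3: the gains.* The input rows of $\mathcal H(\mathbf P)\hat{\mathbf J}$ equal $\boldsymbol\Upsilon(\hat{\mathbf K}-\mathbf K^*)$, while $\hat{\mathcal H}(\hat{\mathbf P})\hat{\mathbf J}=0$. Hence $|\boldsymbol\Upsilon(\hat{\mathbf K}-\mathbf K^*)v|\le\gamma\eta|\hat{\mathbf J}v|$ for all $v$. With (7), this gives
$$\|\hat{\mathbf K}-\mathbf K^*\|\le\gamma\|\hat{\mathbf J}\|,\qquad\langle\mathcal H(\mathbf P)\rangle_{\hat{\mathbf K}}\preceq\gamma^2\eta\langle I\rangle_{\hat{\mathbf K}}.\tag{11}$$
Then (5) and (10) yield
$$(I-\mathcal L_{\hat{\mathbf K}})\mathbf W\succeq\tfrac34\eta\langle I\rangle_{\hat{\mathbf K}},\qquad(I-\hat{\mathcal L}_{\hat{\mathbf K}})\mathbf W\succeq\tfrac12\eta\langle I\rangle_{\hat{\mathbf K}}.\tag{12}$$
So $\hat{\mathbf K}$ stabilizes the true system, and $\|\hat{\mathbf J}\|^2\le4\kappa/3$. The bound on the gains follows from (11).

*Step 4: the predicted mean field.* Let $y_k=\bar x_k-\hat x_k$, $s_k=\hat J_1y_k$ and $\hat z_k=\hat J_2\hat x_k$. Under (9),
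$$\tilde z_k=\hat J_1\tilde x_k,\qquad\bar z_k=\hat z_k+s_k,\qquad y_{k+1}=Fs_k+(F-\hat F)\hat z_k,\quad y_0=0.$$
Summing the second block of the second inequality in (12) along $\hat x_k$ gives
$$\eta\sum_k|\hat z_k|^2\le2\mathsf V_0.\tag{13}$$
The first block of the first inequality gives
$$|Fs_k|_{W_1}^2\le|y_k|^2_{W_1}-\tfrac34\eta|s_k|^2\le\nu|s_k|^2.$$
Young's inequality with parameter $\eta/(4\nu)$ now yields
$$|y_{k+1}|_{W_1}^2\le|y_k|_{W_1}^2-\frac\eta2|s_k|^2+\frac{5\nu^2}\eta|(F-\hat F)\hat z_k|^2.$$
Summing and using (10) and (13), we obtain
$$\eta\sum_k|s_k|^2\le5\kappa^2\omega^2\mathsf V_0.\tag{14}$$
Thus $\bar z_k$ is square summable. The deviation $\tilde x_k$ obeys a mean-square stable equation driven by $\sum_iw_{k,i}G_i\bar z_k$. Hence (9) is admissible.

*Step 5: the cost.* Identity (8) with $\mathbf X=\mathbf P^\circ$ gives $\eta\sum_k\mathbb E|\tilde z_k|^2\le\Delta+\mathsf V_0$. Also $\|\mathcal H(\mathbf P)\|\le3\kappa\eta$. Using (8) with $\mathbf X=\mathbf P$, followed by (11), (13) and (14), we get
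$$\begin{aligned}\Delta&\le\gamma^2\eta\sum_k\mathbb E|\tilde z_k|^2+2\gamma^2\eta\sum_k|\hat z_k|^2+6\kappa\eta\sum_k|s_k|^2\\&\le\gamma^2\Delta+(5\gamma^2+30\kappa^3\omega^2)\mathsf V_0.\end{aligned}$$
Since $\gamma^2=64\kappa^4\omega^2\le1/4$, it follows that $\Delta\le\frac43\cdot350\,\kappa^4\omega^2\mathsf V_0$. This proves (i).

*Step 6: the sampling error.* By Lemma 3, the informative steps form a deterministic infinite set. Their noises are therefore i.i.d., and the strong law gives $\omega\to0$. This proves (ii).

For (iii), put $t=\sqrt{2\log(3/\delta)}$ and $r=(\sqrt p+t)/\sqrt\tau$. The singular values of a standard Gaussian $\tau\times p$ matrix lie within $\sqrt p+t$ of $\sqrt\tau$, except with probability $2e^{-t^2/2}$ [18]. Gaussian concentration gives $|a|\le r$, except with probability $e^{-t^2/2}$.

Outside these events, $\|\Sigma-I\|\le2r+2r^2$, and so $\omega\le4r+3r^2\le5r$. Hence
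$$\omega^2\le75\,\frac{p+\log(3/\delta)}\tau.$$
The stated bound on $\tau$ gives $\kappa^2\omega\le1/16$ and $467\kappa^4\omega^2\le\varepsilon$. ∎

### 4.3 Optimal sample complexity

Take $p=1$, Gaussian noise, $n\ge2$, $Q=I$, $R=I$ and $\Gamma=0$. Let $\mathcal C$ be the class of systems with $(A,B)$ controllable, $\operatorname{rank}G\ge2$ and $\|F\|,\|G\|\le1/2$.

Here $\mathbf P=\operatorname{diag}(P,P)$ and $\mathbf K^*=\operatorname{diag}(K,K)$. Comparison with the zero input gives $P\preceq2I$. With $\mathbf P^\circ=0$ and $\eta=1$, we thus have $\kappa\le3$. A learner *succeeds* if, for every deterministic initial state, the strategy it returns is admissible and has $\Delta\le\varepsilon\mathsf V_0$.

**Theorem 4.** Let $0<\varepsilon\le1/12800$ and $0<\delta\le1/8$. Suppose that a learner observes $T$ transitions and succeeds with probability at least $1-\delta$ on every system in $\mathcal C$. Then
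$$T\ge\max\Big\{\frac{d-1}4,\ \frac{\log(1/\delta)}{4800\,\varepsilon}\Big\},$$
even if it may choose every state and input adaptively. By Theorem 3, the sample complexity on $\mathcal C$ is therefore $\Theta(n+m+\varepsilon^{-1}\log(1/\delta))$, and one path attains this order.

*Proof.* By (7) and (8), success implies that the first mean input satisfies $|\bar u_0-Kx_0|^2\le2\varepsilon$ for all unit $x_0$. So no output succeeds on two systems whose gains differ by more than $2\sqrt{2\varepsilon}$, a number that is at most $1/40$.

Let $U$ be the shift with $Ue_i=e_{i+1}$ for $i<n$ and $Ue_n=0$. For $\alpha\perp e_1$ and $|\beta|=1/4$, consider
$$A=e_1\alpha^\top+\mu U,\qquad B=e_1\beta^\top,\qquad C=\tfrac14e_1e_2^\top+\mu U,\qquad D=0.$$
All systems used below belong to $\mathcal C$ for small $\mu>0$. At $\mu=0$ we have $Pe_1=e_1$, so $K=-\frac{16}{17}\beta\alpha^\top$. On the compact set $\|F\|,\|G\|\le1/2$, the Riccati equation has a unique solution with $0\preceq P\preceq2I$. Hence $P$ and $K$ are uniformly continuous there.

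*Dimension.* Let $s=\max\{n-1,m\}\ge(d-1)/2$. Let $g$ be whichever of $\alpha,\beta$ ranges over a space of dimension $s$. Draw $g$ uniformly from the sphere of radius $1/4$, and fix the other vector with norm $1/4$.

Give the learner the noise values. Each transition then reveals only one linear functional of $g$. Let $g_\perp$ be the component of $g$ orthogonal to these functionals. Given the data, $g_\perp$ is uniform on a sphere in the remaining subspace. Induction on the number of transitions gives $\mathbb E|g_\perp|^2\ge(1-T/s)/16$.

If $T\le s/2$, then $|g_\perp|\ge1/8$ with probability at least $1/3$. On this event, reversing $g_\perp$ changes $K$ by at least $1/17$ at $\mu=0$, and by more than $1/20$ for small $\mu$. The reversal preserves the conditional law of $g$. The learner therefore fails with probability at least $1/6>\delta$. Hence $T>s/2$.

*Accuracy.* Take $\alpha=e_2/4$ and $t=40\sqrt{2\varepsilon}\le1/2$, and compare $(F,G)$ with $(F+tG,G)$. Their gains differ by $t/17$ at $\mu=0$, and by more than $t/20=2\sqrt{2\varepsilon}$ for small $\mu$.

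The second system is the first with the noise mean shifted by $t$. The relative entropy between the data laws is therefore at most $Tt^2/2=1600\varepsilon T$. By the Bretagnolle–Huber inequality [19], the two error probabilities of any test sum to at least $\frac12e^{-1600\varepsilon T}$. Thus $1600\varepsilon T\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$. ∎

## 5 Examples

Both examples are analytic.

### 5.1 The infinite-horizon system of [1]

The system in [1, Section 5.2] has $n=2$ and $m=p=1$. Its coefficients give $\det C=0.0017$ and $\det[B\ \ AB]=0.200568$, so Assumptions 1 and 2 hold. Since $D\ne0$, every step is almost surely informative.

By Theorem 1, a path of 14 steps determines $\mathcal A$ and all 14 realized matrices exactly. For every $T\ge14$ and every permitted probing signal, $\hat F-F=aG$ with $a\sim N(0,1/T)$. The mean squared Frobenius error of $[\hat A\ \hat B]$ is exactly $0.016/T$.

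### 5.2 A rank-one system that cannot be learned from one path

Take $p=1$, Gaussian noise, $Q=I_3$, $R=1$, $\Gamma=0$, the initial state $(0,1,1)$, and
$$x_1^+=u+\vartheta x_3+x_2w,\qquad x_2^+=x_2/2,\qquad x_3^+=x_3/3,$$
where $\vartheta$ is unknown. Here $\operatorname{rank}[C\ D]=1$. Assumption 3 holds with the zero gain and $\mathbf P^\circ=0$. The optimal feedback is $u=-\vartheta x_3/2$.

Assumption 2 also holds. Under $u_k=5^{-k}+7^{-k}$, the noise-free path is, for $k\ge1$, an invertible linear image of $(2^{-k},3^{-k},5^{-k},7^{-k})$. The ten pairwise products of these sequences are linearly independent.

Replacing $\vartheta$ by $\vartheta'$ has the same effect as shifting $w_k$ by $(\vartheta'-\vartheta)(2/3)^k$. This shift is square summable. Under any exploration rule, the laws of the entire infinite path are therefore mutually absolutely continuous.

A gain estimator consistent for both values would converge along a subsequence to two different limits, almost surely under both laws. This is impossible. Thus, if Assumption 1 is omitted, no algorithm using one path achieves the conclusion of Theorem 3(ii) for all the remaining systems.

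## 6 Conclusion

Under the rank, excitation and LMI conditions, one sample path replaces the exact moments and initial stabilizers used for the infinite-horizon problem in [1]. The remaining error is that of estimating the mean and covariance of a $p$-dimensional noise. For one Gaussian channel, the resulting sample size is optimal in order on the class $\mathcal C$.

The results rely on exact observations and on the absence of additive noise, as in (1). We have not determined the best dependence on $p$ or $\kappa$, nor whether the path length of Theorem 2 can be attained in polynomial time.
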